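# Trivariate Copies of Gaussian Processes in Mixture Inner Product Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a mixture inner product space model, every trajectory is a finite combination of fixed basis functions, although the covariance operator may have infinite rank. We ask how many observations per curve are needed to tell such a model from a Gaussian process of infinite rank. Four always suffice, and in general three do not. For periodic stationary Gaussian processes whose eigenvalues are of order $k^{-b}$ with $b>19$, or of order $\exp(-ck^\theta)$ with $0<\theta<1$, at frequency $k$, we construct a random trigonometric polynomial with exactly the same trivariate distributions. The same conclusion holds for Matérn processes of smoothness $\nu>9$. For these processes, no study with at most three observations per subject can detect that the trajectories are infinite-dimensional, whatever its sample size. The required number of observations is not monotone in smoothness: it is two for Matérn processes with $\nu\le1$ and also for the squared exponential covariance. In the periodic scale $\exp(-ck^\theta)$ it drops from four to two exactly at $\theta=1$.

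*Key words and phrases:* Gaussian Process; Identifiability; Infinite Mixture; Marginal Distributions; Sparse Functional Data.

*AMS Subject Classification:* 62R10, 60G15

## 1 Introduction

Functional data are usually modeled as realizations of a process whose trajectories each have infinitely many nonzero components. Lin, Müller and Yao (2018) proposed instead that trajectories lie in a *mixture inner product space* (MIPS), the set of finite linear combinations of an orthonormal basis. Each curve then has its own finite dimension, and the process can have a probability density. They showed that MIPS-valued elements approximate every random element of a separable Hilbert space. This raises the question whether the two descriptions can agree *exactly* on everything that a study observes. In a sparse longitudinal design (Yao *et al.*, 2005) with at most $m$ observations per subject, the data depend only on the $m$-variate distributions of the process. We therefore look for the smallest $m$ at which these distributions exclude every MIPS model.

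Earlier work on the finite dimensionality of functional data concerns the rank of the covariance operator (Hall and Vial, 2006; Li *et al.*, 2013; Chakraborty and Panaretos, 2022). The rank is determined by bivariate distributions, but it does not decide our question, because both models allow infinite rank.

The closest work we know is in probability. Martingales with the univariate distributions of Brownian motion have been studied extensively; see Beiglböck *et al.* (2021). For every $m$, Föllmer *et al.* (2000) constructed processes that are not Brownian motions but have the same $m$-variate distributions. They also observed that order four fixes the quadratic variation, and our upper bound of four uses fourth moments in the same spirit. These works do not address whether a copy can have finite-dimensional trajectories.

Our main result is that the bound four is attained by standard models. Smooth periodic Gaussian processes in a large class have exactly the trivariate distributions of a random trigonometric polynomial. The construction rests on an algebraic fact. For a measure with three atoms, any product of four Fourier coefficients can be rewritten as a sum of products that each contain a low frequency. This allows the low frequencies of a process to compensate for switching off its high frequencies.

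Section 2 gives the definitions, the upper bound and the main theorem. Section 3 treats standard Gaussian models and sparse designs, and Section 4 discusses what remains open. Proofs are collected in the Appendix.

## 2 Copies of a Process in Mixture Inner Product Spaces

### 2.1 Definitions

Let $D$ be a compact interval. All processes are jointly measurable with paths in $H=L^2(D)$. For a complete orthonormal system $\phi_1,\phi_2,\ldots$ of $H$, put $H_k=\mathrm{span}(\phi_1,\ldots,\phi_k)$. The associated MIPS is $S=\bigcup_kH_k$. We call $Y$ a *MIPS process* if $P(Y\in S)=1$ for some nonrandom MIPS $S$. By Gram–Schmidt orthogonalization, every subspace of countable dimension is contained in a MIPS. Allowing an arbitrary fixed mean function therefore does not enlarge this class.

A process $Y$ is an *$m$-copy* of $X$ if $(Y(t_1),\ldots,Y(t_m))$ and $(X(t_1),\ldots,X(t_m))$ have the same distribution for all $t_1,\ldots,t_m\in D$. Define

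$$m^*(X)=\inf\{m:\ \text{no } m\text{-copy of } X \text{ is a MIPS process}\}.$$

If $X$ is centered Gaussian with continuous covariance, then $m^*(X)\ge2$, because $\{\mathrm{var}X(t)\}^{1/2}Z$ with $Z\sim N(0,1)$ is a 1-copy.

### 2.2 An Obstruction from Fourth Moments

Suppose $E\|Y\|^2<\infty$. Let $\mathcal L(Y)$ be the closed span of the variables $\langle Y,g\rangle$, $g\in H$, in the complex space $L^2(\Omega)$.

**Proposition 1.** *Let $S=\bigcup_kH_k$ be a MIPS, and let $\eta_j\in\mathcal L(Y)$ converge weakly to zero. Then $E(|\eta_j|^21_{Y\in H_k})\to0$ for every $k$. If also $E|\eta_j|^2=1$ and $E|\eta_j|^4\le\kappa$ for all $j$, then $P(Y\in S)\le1-1/\kappa$.*

**Theorem 1.** *Let $X$ be centered with $E\|X\|^4<\infty$, infinitely many positive covariance eigenvalues $\lambda_k$, and principal component scores $\xi_k$. If $\liminf_kE(\xi_k^4)/\lambda_k^2<\infty$, then $m^*(X)\le4$. If $X$ is Gaussian, then $P(Y\in S)=0$ for every 4-copy $Y$ and every MIPS $S$.*

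A process is a copy of itself. Hence a centered MIPS process of infinite rank with $E\|X\|^4<\infty$ has $E(\xi_k^4)/\lambda_k^2\to\infty$, whichever basis defines the MIPS. It cannot satisfy the bounded kurtosis condition that is common in functional data theory (Hall and Horowitz, 2007).

### 2.3 Existence of Trivariate Copies

On $D=[0,2\pi]$ consider the stationary process

$$X(t)=\sigma_0Z_0+\sum_{k\ge1}\sigma_k(Z_k\cos kt+Z_{-k}\sin kt),\tag{1}$$

where the $Z_k$ are independent standard normal variables and all $\sigma_k>0$. We write $\asymp$ for equality up to factors bounded away from zero and infinity. The following assumption says that four high frequencies together are much weaker than three frequencies of about the same total size.

(A1) There are constants $C<\infty$ and $s>19/2$ such that
$$\sigma_k^2\sigma_{k'}^2\le Ck^{-s}\sigma_{l_1}\sigma_{l_2}\sigma_{l_3}$$
whenever $1\le k\le k'\le2k$, $l_1,l_2,l_3\ge0$ and $l_1+l_2+l_3\le2k+2k'+10$.

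Assumption (A1) holds if $\sigma_k\asymp(1+k)^{-s}$ with $s>19/2$. It also holds if $\sigma_k\asymp\exp(-ck^\theta)$ with $c>0$ and $0<\theta<1$. Both cases are checked in the proof of Theorem 3.

**Theorem 2.** *Under (A1), the process (1) has a 3-copy $Y$ whose trajectories are trigonometric polynomials. The law of $Y$ is a countable mixture of Gaussian laws, each nondegenerate on the space of trigonometric polynomials of degree at most $N$ for some finite $N$. Consequently $m^*(X)=4$.*

The copy lies in the MIPS generated by the eigenfunctions of $X$. Each mixture component has a Lebesgue density on its space, so $Y$ has a mixture density in the sense of Lin *et al.* (2018, Theorem 2). Together with Theorem 1, this shows that the largest mass a copy can put on a MIPS falls from one to zero as $m$ passes from three to four.

The proof has three steps. First, each high dyadic block of frequencies is switched on only with small probability, and is then inflated so that its variance is preserved. This changes the characteristic function only at order four and higher. Second, the algebraic fact described in the Introduction shows that, on trivariate distributions, the change has the same effect as multiplying the Gaussian law by a function close to one. Third, a localized version of this approximation is applied repeatedly to the remaining mass until none is left.

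## 3 Application to Sparse Functional Data

### 3.1 Standard Gaussian Models

A Matérn process of smoothness $\nu>0$ is a centered stationary Gaussian process with spectral density proportional to $(c^2+\omega^2)^{-\nu-1/2}$, where $c>0$.

**Theorem 3.**

1. *Let $X$ be the process (1) with $\sigma_k\asymp\exp(-ck^\theta)$, where $c,\theta>0$. Then $m^*(X)=4$ if $\theta<1$, and $m^*(X)=2$ if $\theta\ge1$.*
2. *Let $X$ be a Matérn process of smoothness $\nu$ on $D$, or the process (1) with $\sigma_k\asymp(1+k)^{-\nu-1/2}$. Then $m^*(X)=2$ if $0<\nu\le1$, $m^*(X)\le3$ if $1<\nu\le2$, and $m^*(X)=4$ if $\nu>9$.*
3. *If $X$ is centered Gaussian on $D$ with covariance $\exp\{-c(t-t')^2\}$, where $c>0$, then $m^*(X)=2$.*

The value two occurs for different reasons at the two ends of the scale. For rough processes, a short increment already isolates high frequencies. For the analytic processes in the theorem, bivariate distributions determine fourth moments of the analytic continuation beyond $D$, where Proposition 1 can be applied.

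### 3.2 Consequences for Sparse Designs

Suppose that one observes
$$U_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad j=1,\ldots,N_i,\quad i=1,\ldots,n,$$
where the trajectories $X_i$ are i.i.d. The counts, times and errors are independent of the trajectories and otherwise arbitrary. Conditioning on them gives the following result.

**Corollary 1.** *Let $X$ be as in Theorem 2, or a Matérn process with $\nu>9$. If $N_i\le3$ for all $i$, there is a MIPS process that yields the same distribution of the data for every $n$. Hence any level $\alpha$ test of the hypothesis that the trajectories come from a MIPS process has power at most $\alpha$ against $X$.*

This holds even without measurement errors. It also shows that three observations per subject do not identify the smoothness of trajectories, since Matérn paths have finitely many derivatives while the paths of the copy are entire.

Suppose instead that $N_i=4$, the times have a positive density on $D^4$, and the errors are independent of the times and i.i.d. normal with known variance. By deconvolution, the distribution of the data determines the four-variate distributions at almost all quadruples of times. This is all that the proof of Theorem 1 uses. In such a design, no MIPS process reproduces the data distribution of a Gaussian process of infinite rank.

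## 4 Discussion and Concluding Remarks

Over Gaussian processes of infinite rank, the largest value of $m^*$ is exactly four. Theorem 3 determines $m^*$ throughout the periodic scale $\exp(-ck^\theta)$. For Matérn processes with $1<\nu\le9$ we have only bounds. The constant 9 comes from a crude count of terms and is unlikely to be sharp. We conjecture that $m^*=\min(\lceil\nu\rceil+1,4)$ for all $\nu$.

Our construction does not control the tail of the degree of $Y$. Nor does it make the degree independent of the scores, as in the generative subclass of Lin *et al.* (2018). Whether that subclass contains a 3-copy of a Gaussian process of infinite rank remains open, as do rates for testing with four observations per subject.

## Appendix: Technical Proofs

*Proof of Proposition 1.* The contraction $\eta\mapsto\eta1_{Y\in H_k}$ sends each $\langle Y,g\rangle$ into the span of $\langle Y,\phi_i\rangle1_{Y\in H_k}$, $i\le k$. It therefore has finite rank on $\mathcal L(Y)$, which gives the first claim. By the Cauchy–Schwarz inequality,
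$$1=\lim_jE(|\eta_j|^21_{Y\notin H_k})\le\{\kappa P(Y\notin H_k)\}^{1/2}.$$
Now let $k\to\infty$. □

*Proof of Theorem 1.* Let $Y$ be a 4-copy, let $\psi_j$ be the eigenfunctions of $X$, and put $\eta_j=\lambda_j^{-1/2}\langle Y,\psi_j\rangle$. By Fubini's theorem, $E\|Y\|^4=E\|X\|^4$, and the $\eta_j$ have the same mixed moments up to order four as the $\lambda_j^{-1/2}\xi_j$. In particular they are orthonormal, hence weakly null. Applying Proposition 1 to a subsequence with bounded fourth moments gives $P(Y\in S)<1$.

If $X$ is Gaussian, then $\bar\eta_N=N^{-1}\sum_{j\le N}\eta_j^2$ has mean 1 and second moment $1+2/N$. By Proposition 1, $E(\bar\eta_N1_{Y\in H_k})\to0$. The Cauchy–Schwarz inequality now gives $P(Y\notin H_k)=1$ for all $k$. □

Four lemmas lead to Theorem 2. We assume (A1) throughout and first fix notation. Taking $k=k'=l_1=l_2=l_3$ in (A1) gives $\sigma_k=O(k^{-s})$. Put $\sigma_{-k}=\sigma_k$, $e_0=1$, $e_k(t)=\cos kt$ and $e_{-k}(t)=\sin kt$ for $k\ge1$. Choose $a\in(1/2,1)$ with $7+5a<s$, and for complex sequences define
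$$\|z\|_*^2=\sum_{k\in\mathbb Z}(1+|k|)^{-2a}|z_k|^2.$$
Let $\mathcal E$ be the Hilbert space of real sequences of finite norm, and $\mathcal E_N$ the subspace of sequences supported in $|k|\le N$. The law $\gamma$ of $Z=(Z_k)$ is a probability measure on $\mathcal E$. For $z\in\mathcal E$ the series $x_z=\sum_k\sigma_kz_ke_k$ converges uniformly, and $X=x_Z$.

For finite, possibly complex, measures on $\mathcal E$, write $\mu\equiv\mu'$ if their images under $z\mapsto(x_z(t_1),x_z(t_2),x_z(t_3))$ agree for all $t_1,t_2,t_3$. Equivalently, the Fourier transforms $\hat\mu(y)=\int e^{iy\cdot z}\mu(dz)$ and $\hat\mu'(y)$ agree on
$$\mathcal V=\Big\{\Big(\sigma_k\int e_k\,dv\Big)_{k\in\mathbb Z}:\ v\text{ is a real measure supported on at most three points}\Big\}.$$
Define linear forms $M_0(y)=y_0/\sigma_0$ and $M_{\pm k}(y)=(y_k\pm iy_{-k})/\sigma_k$ for $k\ge1$. If $y\in\mathcal V$ comes from $v$, then $M_k(y)=\int e^{ikt}dv(t)$. For all complex $y$,
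$$|M_k(y)|\le2(1+|k|)^a\sigma_k^{-1}\|y\|_*.\tag{2}$$
Finally, let $\mathcal M_{N_0}$ be the class of finite measures that are countable nonnegative combinations of nondegenerate Gaussian laws on spaces $\mathcal E_N$ with $N\ge N_0$.

The first lemma refines the classical fact that Hankel determinants of order four vanish for a measure with three atoms.

**Lemma 1.** *Let $k_1,\ldots,k_4$ be integers with $n=\sum_i|k_i|\ge1$. On $\mathcal V$, the product $M_{k_1}M_{k_2}M_{k_3}M_{k_4}$ equals a fixed sum of at most $Cn^5$ terms $\pm M_{l_0}M_{l_1}M_{l_2}M_{l_3}$, each with $l_0\in\{0,1,2\}$ and $|l_1|+|l_2|+|l_3|\le n+10$. Here $C$ is an absolute constant.*

*Proof.* List the six pairs $1\le p<q\le4$ as $(p_r,q_r)$, and put $d_r=u_{p_r}-u_{q_r}$. Start from the Laurent monomial $G_0=u_1^{k_1}\cdots u_4^{k_4}$. Let $G_{r-1}^\circ$ be $G_{r-1}$ with $u_{p_r}$ replaced by $u_{q_r}$, and let $G_r=(G_{r-1}-G_{r-1}^\circ)/d_r$. These are Laurent polynomials, and
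$$G_0=\sum_{r=1}^6d_1\cdots d_{r-1}G_{r-1}^\circ+d_1\cdots d_6G_6.\tag{3}$$
Set $u_p=e^{it_p}$ and integrate against $v^{\otimes4}$. The last term contributes zero, since two of the four $t_p$ must coincide. Each remaining monomial integrates to a product of four forms $M_l$.

In the $r$th summand, $u_{p_r}$ is absent from $G_{r-1}^\circ$ and occurs in at most two of $d_1,\ldots,d_{r-1}$. Its exponent in every monomial is therefore 0, 1 or 2.

Call the sum of the absolute exponents of a monomial its length. For $k\ge1$,
$$\frac{u^k-w^k}{u-w}=\sum_{j=0}^{k-1}u^jw^{k-1-j},\qquad\frac{u^{-k}-w^{-k}}{u-w}=-\sum_{j=0}^{k-1}u^{j-k}w^{-1-j}.$$
Thus a division turns a monomial of length $n'$ into at most $n'$ signed monomials of length at most $n'+1$. Substitution does not increase length. Multiplication by a factor $d_r$ doubles the number of monomials and adds at most one to the length. Each of the six summands in (3) involves at most five divisions and five multiplications, which gives both bounds. □

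**Lemma 2.** *For all $\epsilon>0$ and $N_0\ge0$ there are a probability measure $\mu\in\mathcal M_{N_0}$ and a continuous, $\gamma$-integrable function $h:\mathcal E\to\mathbb R$ such that*
$$\mu\equiv h\gamma,\qquad|h(z)-1|\le\epsilon\exp(\epsilon\|z\|_*^2)\quad\text{for all }z\in\mathcal E.$$

*Proof. Step 1: the measure.* For $j\ge2$ let $q_j=j^{-2}$ and $\delta_j=2^{-sj}$, and define
$$w_{jk}=\begin{cases}\delta_j,&|k|<2^j,\\ 1-\sum_{j'>j}\delta_{j'},&2^j\le|k|<2^{j+1},\\ 0,&|k|\ge2^{j+1}.\end{cases}$$
Fix a large $n$ with $2^n>N_0$, and put $w_{0k}=(1-\sum_{j\ge n}\delta_j)1_{|k|<2^n}$. Then $w_{0k}+\sum_{j\ge n}w_{jk}=1$ for every $k$.

Take mutually independent variables $\beta_j\sim\mathrm{Bernoulli}(q_j)$ and $Z_{jk}\sim N(0,1)$. Let $\mu$ be the law of the sequence
$$w_{0k}^{1/2}Z_{0k}+\sum_{j\ge n}\beta_j(w_{jk}/q_j)^{1/2}Z_{jk},\qquad k\in\mathbb Z.$$
By the Borel–Cantelli lemma, only finitely many $\beta_j$ are nonzero. Let $J$ be the last such index, with $J=n-1$ if there is none. Given $(\beta_j)$, the sequence is nondegenerate Gaussian on $\mathcal E_N$ with $N=2^{J+1}-1$. Hence $\mu\in\mathcal M_{N_0}$.

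Write $V_j(y)=\frac12\sum_kw_{jk}y_k^2$ and $|y|^2=\sum_ky_k^2$. For $y\in\mathcal V$,
$$\hat\mu(y)=e^{-|y|^2/2}\prod_{j\ge n}\big\{(1-q_j)e^{V_j}+q_je^{(1-1/q_j)V_j}\big\}=e^{-|y|^2/2}\prod_{j\ge n}\Big(1+\sum_{p\ge2}\frac{c_{jp}}{p!}V_j^p\Big),\tag{4}$$
where $c_{jp}=1-q_j+q_j(1-1/q_j)^p$. The linear term is absent because $c_{j1}=0$. Also $|c_{jp}|\le q_j^{-p}$.

*Step 2: replacing $V_j^2$.* We claim that there are polynomials $R_j$, each in finitely many coordinates, such that $R_j=V_j^2$ on $\mathcal V$ and, for all complex $y$,
$$|R_j(y)|\le A_j\|y\|_*^4,\qquad|V_j(y)|\le L_j\|y\|_*^2,\tag{5}$$
where $A_j=C2^{(7+3a-s)j}$ and $L_j=C2^{2aj}\ge1$.

The bound for $V_j$ is immediate. Let $V_j'$ be the part of $V_j$ with $|k|\ge2^j$. Then $|V_j^2-V_j'^2|\le C2^{(4a-s)j}\|y\|_*^4$, so this difference can be kept unchanged in $R_j$. Up to a factor in $(0,1)$, $V_j'^2$ equals
$$\sum_{2^j\le k,k'<2^{j+1}}\sigma_k^2\sigma_{k'}^2M_kM_{-k}M_{k'}M_{-k'}.$$
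Rewrite each of these $2^{2j}$ products by Lemma 1. Each produces at most $C2^{5j}$ terms. By (2) and (A1), each term, including its factor $\sigma_k^2\sigma_{k'}^2$, is bounded by $C2^{(3a-s)j}\|y\|_*^4$. This proves (5).

Since $7+5a<s$, the products $A_jL_j$ decay geometrically. Take $n$ so large that $A_jL_j\le1$ for $j\ge n$, and put
$$b_j=(A_jL_j)^{1/3}/q_j,\qquad b=\sum_{j\ge n}b_j.$$
Then $b\to0$ as $n\to\infty$. In the last product of (4), replace $V_j^{2r}$ by $R_j^r$ and $V_j^{2r+1}$ by $R_j^rV_j$, for all $r\ge1$. Call the resulting product $\Psi$. We have
$$A_j^r\le(A_jL_j)^{2r/3},\qquad A_j^rL_j\le(A_jL_j)^{(2r+1)/3},$$
so the new term of index $(j,p)$ is bounded by $(b_j\|y\|_*^2)^p/p!$.

Therefore $\Psi-1$ expands into a series of polynomials whose absolute values sum to at most $\exp(b\|y\|_*^2)-1$. The series converges uniformly on bounded sets of complex sequences, so $\Psi$ is continuous. By construction,
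$$\hat\mu(y)=e^{-|y|^2/2}\Psi(y),\qquad y\in\mathcal V.\tag{6}$$

*Step 3: inversion.* For a polynomial $Q$ in finitely many coordinates,
$$\int e^{iy\cdot z}E\{Q(Z-iz)\}\,\gamma(dz)=e^{-|y|^2/2}Q(y).\tag{7}$$
This is the standard Fourier identity for Hermite polynomials (see Janson, 1997). It follows by checking the function $e^{c\cdot y}$ in place of $Q$ and differentiating at $c=0$.

Define $h(z)=E\Psi(Z-iz)$. For $b<1/2$ let
$$B=Ee^{b\|Z\|_*^2}=\prod_k\{1-2b(1+|k|)^{-2a}\}^{-1/2},$$
which is finite and tends to 1 as $b\to0$. Since $\|Z-iz\|_*^2=\|Z\|_*^2+\|z\|_*^2$, dominated convergence shows that $h$ is continuous and integrable, and that (7) can be summed over the series for $\Psi$. By (6), $h\gamma\equiv\mu$. Moreover, for $b\le\epsilon$,
$$|h(z)-1|\le Be^{b\|z\|_*^2}-1\le(B-1+b/\epsilon)e^{\epsilon\|z\|_*^2}.$$
This gives the required bound for large $n$. Since $\mu$ is real, we may replace $h$ by its real part. □

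The error in Lemma 2 is not bounded, so we localize. Call $f$ a *bump* if
$$f(z)=c\exp\Big\{-\sum_k\alpha_k(z_k-\zeta_k)^2\Big\},$$
where $c>0$, the real sequence $\zeta$ is finitely supported, and $\alpha_k=\alpha_{-k}\asymp(1+|k|)^{-2a}$.

**Lemma 3.** *If $f$ is a finite sum of bumps and $\delta>0$, there are $\mu\in\mathcal M_0$ and a continuous function $\tilde f$ with $\sup|\tilde f-f|\le\delta$ and $\mu\equiv\tilde f\gamma$.*

*Proof.* It suffices to treat one bump. Completing squares shows that $f\gamma$ is $c'=\int f\,d\gamma$ times the image of $\gamma$ under the homeomorphism
$$(Tz)_k=\rho_kz_k+2\alpha_k\rho_k^2\zeta_k,\qquad\rho_k=(1+2\alpha_k)^{-1/2}.$$
There are constants $C_1,c_1>0$ with $f(Tz)\le C_1\exp(-c_1\|z\|_*^2)$.

Since $\rho_k\asymp1$, the sequence $\rho_k\sigma_k$ satisfies (A1) with the same $s$. Apply Lemma 2 to this sequence, with $\epsilon=\min(c_1,\delta/C_1)$ and with $N_0$ such that $\zeta\in\mathcal E_{N_0}$. Denote the resulting pair by $\mu',h$.

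The function $x_{Tz}$ differs from $\sum_k\rho_k\sigma_kz_ke_k$ by a fixed function. Hence the images of $\mu'$ and $h\gamma$ under $T$ are equivalent for the original sequence $\sigma_k$. Let $\mu$ be $c'$ times the image of $\mu'$, and let $\tilde f=f\cdot(h\circ T^{-1})$. Then $\mu\equiv\tilde f\gamma$ and $|\tilde f-f|\le C_1\epsilon\le\delta$. Finally, $T$ maps $\mathcal E_N$ affinely onto itself for $N\ge N_0$, so $\mu\in\mathcal M_0$. □

**Lemma 4.** *If $g:\mathcal E\to(0,\infty)$ is bounded and continuous and $\delta>0$, there is a finite sum of bumps $f$ with $f\le g+\delta$ and $\int f\,d\gamma\ge\int g\,d\gamma-\delta$.*

*Proof.* It suffices to prove this with $4\delta$ in place of $\delta$. Let $\bar g=\sup g$, and let $P_N$ be the projection onto $\mathcal E_N$. Make the following choices in order.

- A compact set $K$ with $\bar g\,\gamma(K^c)\le\delta$.
- A radius $r>0$ such that $|g(z)-g(x)|\le\delta$ whenever $x\in K$ and $\|z-x\|_*\le3r$.
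- A number $\alpha>0$ with $\bar g e^{-\alpha r^2}\le\delta$.
- An integer $N$ such that, for all $x\in K$, $\|x-P_Nx\|_*\le r$ and $\bar g\{1-\exp(-\alpha\|x-P_Nx\|_*^2)\}\le\delta$.

The last choice is possible because $P_Nx\to x$ uniformly on $K$. Let $\chi:\mathcal E_N\to[0,1]$ be continuous, equal to 1 on $P_NK$ and equal to 0 at distance at least $r$ from $P_NK$. Put
$$f_0(z)=(\chi g)(P_Nz)\exp(-\alpha\|z-P_Nz\|_*^2).$$
If $\chi(P_Nz)=0$ or $\|z-P_Nz\|_*>r$, then $f_0(z)\le\delta$. Otherwise $z$ and $P_Nz$ lie within $3r$ of a common point of $K$, and $f_0(z)\le g(P_Nz)\le g(z)+2\delta$. Thus $f_0\le g+2\delta$ everywhere. On $K$ we have $f_0\ge g-2\delta$, so $\int f_0\,d\gamma\ge\int g\,d\gamma-3\delta$.

The function $\chi g$ is nonnegative, continuous and compactly supported on the finite-dimensional space $\mathcal E_N$. Convolution with a narrow Gaussian kernel, followed by a Riemann sum, approximates it uniformly within $\delta$ by a finite positive combination of isotropic Gaussian kernels. Substituting this combination into $f_0$ gives $f$. □

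*Proof of Theorem 2.* We use successive approximation, as in the proof of the open mapping theorem. Let $g_0=1$. Suppose $g_r$ is bounded and continuous with $\inf g_r>0$, and put $\delta=(\inf g_r)/8$. Apply Lemma 4 to $g_r/2$, and then Lemma 3. This yields $\mu_r\in\mathcal M_0$ and a bounded continuous $\tilde f_r$ with $\mu_r\equiv\tilde f_r\gamma$ and
$$\tilde f_r\le\tfrac12g_r+2\delta\le\tfrac34g_r,\qquad\int\tilde f_r\,d\gamma\ge\tfrac12\int g_r\,d\gamma-2\delta\ge\tfrac14\int g_r\,d\gamma.$$
Hence $g_{r+1}=g_r-\tilde f_r$ is again bounded and continuous with positive infimum, and $\int g_{r+1}\,d\gamma\le\frac34\int g_r\,d\gamma$. By induction,
$$\gamma\equiv\mu_0+\cdots+\mu_{r-1}+g_r\gamma,\qquad\int g_r\,d\gamma\le(3/4)^r.$$
Letting $r\to\infty$ shows that $\mu=\sum_r\mu_r$ is a probability measure in $\mathcal M_0$ with $\mu\equiv\gamma$. If $Z'$ has law $\mu$, then $Y=x_{Z'}$ is the required 3-copy. Thus $m^*(X)\ge4$, and Theorem 1 gives equality. □

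*Proof of Theorem 3.* All the processes have infinite rank, so $2\le m^*(X)\le4$.

*The value four for periodic processes.* If $\sigma_k\asymp(1+k)^{-s}$, the indices in (A1) satisfy $\sigma_k^2\sigma_{k'}^2\le Ck^{-4s}$ and $\sigma_{l_i}\ge C^{-1}k^{-s}$. So (A1) holds when $s=\nu+1/2>19/2$.

Now let $0<\theta<1$ and put $T=2k+2k'$. Then $k\le T/4$, $k'\le T/3$ and $T\le6k$. Hence, for some $c_\theta>0$,
$$2k^\theta+2k'^\theta\ge2k(T/4)^{\theta-1}+2k'(T/3)^{\theta-1}\ge3(T/3)^\theta+c_\theta k^\theta.$$
By concavity, $\sum_il_i^\theta\le3(T/3)^\theta+10$. So $\sigma_k\asymp\exp(-ck^\theta)$ satisfies (A1) for every $s$. In both cases Theorem 2 applies.

*The value four for Matérn processes.* We use the periodic continuation argument of Bachmayr *et al.* (2018, Section 2). The covariance $r$ has Fourier transform $\hat r(\omega)\asymp(1+\omega^2)^{-\nu-1/2}$. It is smooth away from zero, and its derivatives decay exponentially.

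Let $\chi$ be smooth and even, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Put $r_L(t)=r(t)\chi(t/L)$. For an integer $p\ge\nu+1/2$ and all large $L$,
$$|\hat r(\omega)-\hat r_L(\omega)|\le(1+\omega^2)^{-p}\|(1-\partial^2)^p(r-r_L)\|_{L^1}\le\hat r(\omega)/2.$$
Take such an $L$ exceeding the length of $D$. The $4L$-periodization of $r_L$ agrees with $r$ on $[-L,L]$ and has positive Fourier coefficients of order $(1+|k|)^{-2\nu-1}$. After rescaling time, $X$ is therefore distributed as a restriction of (1) with $\sigma_k\asymp(1+k)^{-\nu-1/2}$. For $\nu>9$, the restriction of the copy from Theorem 2 takes values in a space of countable dimension, and so is a MIPS process.

*Rough processes.* In all cases write the covariance as $r(t-t')=\int e^{i(t-t')\omega}F(d\omega)$, with $F$ symmetric. Let $Y$ be a 2-copy. Each $Y(t)$ is a mean square limit of local averages and thus lies in $\mathcal L(Y)$. The map $Y(t)\mapsto e^{it\omega}$ extends to an isometry from the closed span of these variables into $L^2(F)$.

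In part 2 of the theorem, let $d\in\{1,2\}$ with $\nu\le d$, so that $\int\omega^{2d}F(d\omega)=\infty$. Suppose $Y$ is a $(d+1)$-copy. Its $d$th difference with step $\Delta$ at the left endpoint $t_0$ of $D$ is normal and corresponds to $e^{it_0\omega}(e^{i\Delta\omega}-1)^d$. By Fatou's lemma, the norm of this function divided by $\Delta^d$ tends to infinity as $\Delta\to0$. The normalized functions therefore tend to zero locally uniformly, hence weakly in $L^2(F)$. Proposition 1 with $\kappa=3$ shows that $Y$ is not a MIPS process. Thus $m^*(X)\le d+1$.

*Analytic processes.* In the remaining cases, $\Lambda(\rho)=\int e^{2\rho\omega}F(d\omega)$ is finite for $|\rho|<\rho^*$. Here $\rho^*=c$ in the periodic case with $\theta=1$, and $\rho^*=\infty$ otherwise. The map $z\mapsto e^{iz\omega}\in L^2(F)$ is holomorphic on the strip $|\mathrm{Im}\,z|<\rho^*$. By the identity theorem, its values lie in the closed span of its values on $D$. So a 2-copy $Y$ extends to a holomorphic $\mathcal L(Y)$-valued function with $E|Y(z)|^2=\Lambda(\mathrm{Im}\,z)$.

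The bivariate distributions also give
$$E\{Y(t)^2Y(t')^2\}=r(0)^2+2r(t-t')^2.$$
The spectral measure of this kernel is $2F*F$ plus an atom of mass $r(0)^2$ at zero. By the same argument, $Y(t)^2$ extends to a holomorphic $L^2(\Omega)$-valued function $W(z)$ on the strip. The $L^1(\Omega)$-valued holomorphic functions $W(z)$ and $Y(z)^2$ agree on $D$, hence everywhere. Since $\Lambda\ge r(0)$,
$$E|Y(z)|^4=E|W(z)|^2=r(0)^2+2\Lambda(\mathrm{Im}\,z)^2\le3\{E|Y(z)|^2\}^2.$$

By Proposition 1, it remains to find points $z_j$ for which $e^{iz_j\omega}/\Lambda(\mathrm{Im}\,z_j)^{1/2}$ is weakly null in $L^2(F)$. For the squared exponential covariance, $F$ has a density, and $z_j=j$ works by the Riemann–Lebesgue lemma.

In the periodic case take $z_j=i\rho_j$ with $\rho_j\uparrow\rho^*$. It suffices that $e^{-\rho_jk}/\Lambda(\rho_j)^{1/2}\to0$ for each integer $k$. For $\theta=1$ this holds because $\rho_j$ is bounded and $\Lambda(\rho_j)\to\infty$. For $\theta>1$ it follows from $\Lambda(\rho)\ge\frac12\sigma_{|k|+1}^2e^{2\rho(|k|+1)}$. Hence $m^*(X)=2$ in these cases. □
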